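# Cost of Compositional Generation in Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann Machines (RBM) with sparse random weights are predicted to have low-energy states composed of $L$ features out of $M$. We ask whether an RBM can generate all these compositions with equal probabilities. The random ensemble of Tubiana and Monasson cannot. We prove that, at fixed parameters and positive temperature, its equilibrium samples share the same strongly activated hidden units when the number $N$ of visible units is large. We then allow arbitrary RBM, and take as target the uniform mixture of the noisy compositions of $M=\alpha N$ sparse random features. The size of a machine is the total strength of the fields it can exert on its visible layer. For fixed $L$ and sparsity, and polynomially large $M$, size $M^{15}\alpha^{L}$ suffices to make the Kullback–Leibler divergence vanish. If $\alpha$ grows as a power of $N$ and $L$ is large enough, size $\alpha^{L/2}$ is necessary, whatever the hidden-unit potentials.

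---

A main attraction of distributed representations is that a short list of features can describe a very long list of objects. Tubiana and Monasson [1] studied how this happens in Restricted Boltzmann Machines (RBM). Their replica analysis of an ensemble with sparse random weights predicts a compositional phase, in which $L$ of the $M$ hidden units are strongly activated together. It also predicts that the number of features per visible unit can be made arbitrarily large by raising the hidden thresholds. The $\binom ML$ choices of active units then give a combinatorial variety of low-energy configurations [2]. A generative model, however, must also give these configurations the right probabilities. We ask whether the random RBM does so, and how large any RBM must be in order to do so.

An RBM with $N$ visible units $v_i\in\{0,1\}$ and $K$ hidden units $h_\nu$ has energy

$$E[\mathbf v,\mathbf h]=-\sum_{i,\nu}w_{i\nu}v_ih_\nu-\sum_i g_iv_i+\sum_\nu \mathcal U_\nu(h_\nu).\tag{1}$$

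A *dictionary* is an $N\times M$ matrix of independent entries $\xi_{i\mu}$, equal to $-1,0,+1$ with probabilities $\frac p2,1-p,\frac p2$. Its columns are the features, and $\alpha=M/N$ is the load. The random RBM (R-RBM) of [1], with homogeneous sparsity, has one hidden unit per feature, weights $\xi_{i\mu}/\sqrt N$ and fields $g_i=g$. Its hidden units are Rectified Linear Units (ReLU), with $\mathcal U(h)=h^2/2+\theta h$ on $h\ge0$. Its Gibbs distribution is proportional to $e^{-E/T}$. A hidden unit is strongly activated when its activity is of order $\sqrt N$.

We first show that, at equilibrium, the weights determine which units are strongly activated.

**Theorem 1.** *Fix $\alpha,T,t>0$, $0<p<1$ and $g,\theta\in\mathbb R$. There are constants $s\in(0,t)$ and $C$ such that the following holds for large $N$ and $1\le\Lambda\le\sqrt{N/\log N}$. With probability at least $1-C\Lambda\sqrt{\log N/N}$ over the weights of the R-RBM, there is a set $S^*$ of hidden units for which*

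$$\{\mu:h_\mu\ge t\sqrt N\}\subseteq S^*\subseteq\{\mu:h_\mu>s\sqrt N\}\tag{2}$$

*has Gibbs probability at least $1-2Me^{-\Lambda}$.*

Taking $\Lambda=N^{0.49}$, we see that even $\exp(N^{0.48})$ equilibrium samples all satisfy (2) with high probability. The proof (Supplemental Material, Section I) neither assumes replica symmetry nor identifies the phase, and $S^*$ may be empty. Wherever the compositional phase of [1] is the equilibrium phase, $S^*$ is the one composition that the machine generates.

This is compatible with the replica calculation, which resolves energies of order $N$. Suppose the hidden units in a set $S$ have a common activity and the others vanish. Summing over the visible layer gives $S$ a weight proportional to $e^{\Phi(S)}$, where

$$\Phi(S)=\sum_i\log\big(1+e^{b_0+b_1x_i(S)}\big),\qquad x_i(S)=\sum_{\mu\in S}\xi_{i\mu},\tag{3}$$

and $b_0,b_1$ are set by the field, the activity and the temperature. All compositions of $L$ features have the same $\Phi/N$ in the limit. But $\Phi$ fluctuates by about $\sqrt N$, whereas the choice of $S$ carries an entropy of at most $L\log M$.

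Could other weights, or additional hidden units, restore the missing compositions? The natural target is

$$P[\mathbf v]=\binom ML^{-1}\sum_{|S|=L}P_S[\mathbf v],\qquad P_S[\mathbf v]=\prod_i\pi\big(v_i\,|\,x_i(S)\big).\tag{4}$$

We consider two fixed pixel rules $\pi(1|x)=f(x)$.

- The *logistic rule* is $f(x)=\sigma(b_0+b_1x)$, with $b_1>0$ and $\sigma(y)=1/(1+e^{-y})$. Here $P_S$ is the visible distribution of the R-RBM with its hidden layer clamped on $S$.
- The *threshold rule* is $f(x)=f_0$ for $x\le0$ and $f(x)=1-f_0$ for $x\ge1$, with $0<f_0<\frac12$. This is the zero-temperature image in a weak negative field, with each pixel flipped with probability $f_0$.

We let any RBM compete, and allow its parameters to depend on the dictionary. Absorbing $T$ in the parameters, its visible distribution is $R=e^{F}/Z$, with

$$F(\mathbf v)=\mathbf g\cdot\mathbf v+\sum_\nu\Gamma_\nu(\mathbf w_\nu\cdot\mathbf v),\qquad \Gamma_\nu(I)=\log\int dh\,e^{Ih-\mathcal U_\nu(h)}.\tag{5}$$

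The potentials are arbitrary, continuous or discrete, as long as $\Gamma_\nu$ is finite. We measure the error by the Kullback–Leibler divergence $D(P\|R)$, which likelihood training aims to minimize. The *size* of the machine is

$$\mathcal W=\sum_i|g_i|+\sum_{i,\nu}|w_{i\nu}|\,\max_{\mathbf v}\big|\langle h_\nu\rangle_{\mathbf v}\big|,\tag{6}$$

where $\langle h_\nu\rangle_{\mathbf v}=\Gamma_\nu'(\mathbf w_\nu\cdot\mathbf v)$. For Bernoulli units or ReLU with polynomially bounded parameters, $\mathcal W$ is at most $K+1$ times a polynomial in $N$. A lower bound on $\mathcal W$ then bounds the number of hidden units.

**Theorem 2.** *Fix $\ell,\gamma>0$ and an integer $k>2/\gamma$. Let $\alpha=N^{\gamma+o(1)}$, $\max(k,2\ell)\le L\le N^{o(1)}$ and $p=\ell/L$. There is $c>0$ such that, with probability tending to one over the dictionary, every RBM of size $\mathcal W\le\alpha^{k/2}$ satisfies*

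$$D(P\|R)\ge\begin{cases}c\,N&\text{for the threshold rule,}\\ c\,\sqrt{N\log N}&\text{for the logistic rule.}\end{cases}$$

For fixed $L>2/\gamma$ and $p\le\frac12$, one may take $k=L$. If instead $L=\ell/p$ diverges, as in the compositional limit of [1], while remaining $N^{o(1)}$, then $k$ is arbitrary. No RBM of polynomial size then has bounded divergence from $P$, although a directed network with weights $\xi$ samples $P$ in one pass.

The proof (Section II) perturbs $P$ in a way that raises its entropy but is invisible to any function of fewer than $k$ of the active features. A hidden unit has only $N$ weights with which to adapt to $M$ features. As a result it detects the perturbation only at relative order $(N/M)^{k/2}$, up to smaller factors. A small machine therefore gives both distributions nearly the same mean energy, and the entropy difference is lost in likelihood.

The exponential dependence on $L\log\alpha$ is the correct one.

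**Theorem 3.** *Fix $L\ge1$, $0<p<1$ and $\gamma\ge0$, and let $\alpha=N^{\gamma+o(1)}$. With probability tending to one over the dictionary, there are RBM with Bernoulli hidden units achieving the following.*

*(a) For either rule, $K,\mathcal W\le M^{15}\alpha^L$ and $D(P\|R)=o(1)$.*

*(b) For the logistic rule, $K,\mathcal W\le M^{15}$ and $D(P\|R)=O(\sqrt{N\log N})$.*

The exponent 15 is not optimized. Since it does not depend on $L$, at finite load an RBM can generate all $\binom ML$ compositions at a cost bounded by a fixed power of $N$. The construction (Section III) does this with auxiliary hidden units, which for the logistic rule cancel $\Phi$.

At loads $\alpha=N^\gamma$ with $\gamma>0$, and for large fixed $L$ and $p\le\frac12$, the smallest size giving $D\le1$ lies between $\alpha^{L/2}$ and $M^{15}\alpha^L$. For the logistic rule, the best divergence stays of order exactly $\sqrt{N\log N}$ for all sizes from $M^{15}$ to $\alpha^{L/2}$. Recognition remains easy throughout, since $M$ threshold units recover $S$ from a typical sample (Section III.A).

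These results connect with several earlier lines of work. The selection of one pattern by subextensive fluctuations was proved for the Hopfield model by Külske [3] for finitely many patterns, and by Bovier and Mason [4] for $M^2\log M\ll N$. Those proofs use an explicit description of the states, which Theorem 1 avoids. Its mechanism, that local disorder breaks ties, is akin to the Aizenman–Wehr argument [5] and the isolation lemma [6]. Slow sampling of RBM, studied in [7], is a separate obstacle from the equilibrium effect found here.

The term $\Phi$ reflects the "explaining away" of directed networks [8]. Martens, Chattopadhyay, Pitassi and Zemel [9] proved that RBM with suitably bounded weights need exponential size for a distribution built on the inner product modulo two. Reinhart and De les Coves [10] recently separated RBM from deeper Boltzmann machines. Theorem 2 concerns instead typical compositional data, and Theorem 3 locates the source of the difficulty in the load. Our lower bound borrows the discriminator idea of [11], the use of functions orthogonal to low degrees as in [12], and standard tools for $U$-statistics [13,14]. Our upper bound extends the representation of symmetric functions by ramps in [9].

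Three questions remain open. We do not determine the coefficient of $L\log\alpha$, which lies between $\frac12$ and $1$. Theorem 2 concerns likelihood under a bound on $\mathcal W$, and we have no counterpart for total variation distance or for unbounded weights. Finally, our results are asymptotic and use independent features. It would be useful to know how much the spatial organization of learned features lowers the cost.

---

# Supplemental Material

The symbols $\mathbb P,\mathbb E$ refer to the dictionary, and $H$ is Shannon entropy in natural units. The positive constants $c,C$ may depend on the fixed parameters, and $N$ is always large. Auxiliary notation is local to each section.

## I. Freezing of the R-RBM

### A. Bounds on the activities

Let $\mathcal G$ denote Gibbs probability, and set

$$z_\mu=\frac{h_\mu}{T\sqrt N},\qquad y_i^\mu=\frac gT+\sum_{\mu'\ne\mu}\xi_{i\mu'}z_{\mu'}.$$

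After rescaling $s$ and $t$, it suffices to prove (2) with $z_\mu$ in place of $h_\mu/\sqrt N$.

An $N\times M$ matrix with independent, centered, bounded entries has operator norm at most $C(\sqrt N+\sqrt M)$ with probability at least $1-e^{-cN}$ [15, Theorem 4.4.5]. On this event the inputs $I_\mu=\mathbf w_\mu\cdot\mathbf v$ satisfy $\sum_\mu I_\mu^2\le CN$ for every $\mathbf v$.

Given $\mathbf v$, the $h_\mu$ are independent Gaussians of mean $I_\mu-\theta$ and variance $T$, conditioned to be positive. Each is stochastically dominated by $|I_\mu-\theta|+\sqrt T|\zeta|$, with $\zeta$ standard normal. Hence $\sum_\mu h_\mu^2\le CN$ except with exponentially small probability. There is therefore a constant $X>\max(t,|g|/T)$ such that, with $\mathbb P$-probability at least $1-e^{-cN}$,

$$\mathcal G\Big(\|\mathbf z\|_2\le X\ \text{ and }\ \|\mathbf y^\mu\|_2^2\le X^2N\text{ for all }\mu\Big)\ge1-e^{-cN}.\tag{7}$$

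For a constant $s\in(0,t)$ chosen below, define

$$A_\mu=\{t\le z_\mu\le X,\ \|\mathbf y^\mu\|_2^2\le X^2N\},\qquad B_\mu=\{z_\mu\le s,\ \|\mathbf y^\mu\|_2^2\le X^2N\}.$$

These sets have positive volume and do not depend on column $\mu$ of the dictionary. Put

$$\lambda_\mu=\log\frac{\mathcal G(A_\mu)}{\mathcal G(B_\mu)}.$$

When $\|\mathbf z\|_2\le X$, at most $X^2/s^2$ coordinates exceed $s$. By (7) and exchangeability of the hidden units,

$$\mathbb E\,\sigma(\lambda_\mu)\le\mathbb E\,[1-\mathcal G(B_\mu)]\le C/M.\tag{8}$$

### B. Effect of one additional weight

Fix $\mu$ and drop this index. Consider any dictionary whose column $\mu$ has at least $(1-p)N/2$ zeros. Choose one of these zeros uniformly, say in row $i$, and replace it by a uniform sign. Let $\Delta$ be the resulting change in $\lambda$.

After summation over $\mathbf v$, this operation multiplies the weight of a hidden configuration by

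$$r_i^\pm=1+\sigma(y_i)(e^{\pm z}-1)\in[e^{-z},e^z].$$

In particular $|\Delta|\le2X$. A direct calculation gives

$$r_i^+r_i^-=1+2\sigma'(y_i)(\cosh z-1)\ge1.$$

Let $Y=2X/\sqrt{1-p}$. In every configuration of $A$, at most $(1-p)N/4$ rows have $|y_i|>Y$. At least half of the available rows thus have $|y_i|\le Y$.

The logarithm of the total weight of $A$ changes by $\log\langle r_i^\pm\rangle_A\ge\langle\log r_i^\pm\rangle_A$, where the brackets denote the Gibbs average conditioned on $A$. Averaged over the row and the sign, this is at least

$$2\delta:=\tfrac14\log\big[1+2\sigma'(Y)(\cosh t-1)\big]>0.$$

The corresponding change for $B$ is at most $s$. We choose $s=\min(\delta,t/2)$, so that the mean of $\Delta$ is at least $\delta$.

Now set

$$\psi(\lambda)=1-(1+e^\lambda)^{-\beta},\qquad \beta=\min\Big(1,\frac1{2X},\frac\delta{8X^2}\Big).$$

We have $0\le\psi\le\sigma$, $0<\psi'\le1$ and $(\log\psi')'\ge-\beta$. The last inequality implies, for any $u$ and either sign of $\Delta$,

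$$\psi(u+\Delta)-\psi(u)\ge\psi'(u)\,\frac{1-e^{-\beta\Delta}}\beta\ge\psi'(u)\,(\Delta-\beta\Delta^2).\tag{9}$$

The mean of the right side is at least $\delta\psi'(u)/2$.

### C. Absence of ties

Let $n$ be the number of nonzero entries in the column, and $q_n$ its binomial law. Define

$$\Psi_n(u)=\mathbb E[\psi(\lambda+u)\,|\,n],\qquad \Psi=\sum_nq_n\Psi_n.$$

The operation of Section I.B turns the conditional law of the dictionary given $n$ into its conditional law given $n+1$. Thus (9) yields

$$\tfrac\delta2\,\Psi_n'(u)\le\Psi_{n+1}(u)-\Psi_n(u)\tag{10}$$

throughout the window $|n-pN|\le3\sqrt{N\log N}$.

Put $\varepsilon=\sqrt{\log N/N}$. In this window $|q_{n-1}/q_n-1|\le C\varepsilon$. The endpoints and the exterior of the window have total probability at most $N^{-3}$. Multiplying (10) by $q_n$ and summing by parts gives

$$\Psi'(u)\le C\varepsilon\,\Psi(u)+CN^{-3}\qquad\text{for all }u.\tag{11}$$

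By (8), $\Psi(0)\le C/M$. Monotonicity and Grönwall's inequality then give $\Psi(u)\le C/M$ for all $u\le1/\varepsilon$. Integrating (11),

$$\Psi(\Lambda)-\Psi(-\Lambda)\le C\Lambda\varepsilon/M.$$

If $|\lambda|\le\Lambda$, the interval $[\lambda-\Lambda,\lambda+\Lambda]$ contains $[0,1]$ or $[-1,0]$, so $\psi$ increases across it by at least a positive constant. Consequently $\mathbb P(|\lambda_\mu|\le\Lambda)\le C\Lambda\varepsilon/M$.

With probability at least $1-C\Lambda\varepsilon$, therefore, (7) holds and $|\lambda_\mu|>\Lambda$ for every $\mu$. Set $S^*=\{\mu:\lambda_\mu>0\}$. Then $\mathcal G(B_\mu)\le e^{-\Lambda}$ for $\mu\in S^*$, and $\mathcal G(A_\mu)\le e^{-\Lambda}$ for $\mu\notin S^*$. The inclusions (2) fail with Gibbs probability at most $Me^{-\Lambda}+e^{-cN}$. This proves Theorem 1. ∎

## II. Lower bound on the size

Let $\rho$ be the law of one dictionary entry. In this section $A$ denotes an $N\times L$ matrix, and $P_A$ is the product distribution in (4) built from its columns. For a function $G(A)$, let $U(G)$ be its average over all ordered $L$-tuples of distinct dictionary columns. Thus $P=U(P_A)$.

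### A. Decomposition into ramps

A *ramp* is a function $r(\mathbf v)=(\mathbf u\cdot\mathbf v-u_0)_+$ with $\|\mathbf u\|_1\le1$ and $|u_0|\le1$. Ramps take values in $[0,2]$. The constant $1$ and the coordinates $v_i$ are ramps.

Let $I_-$ and $I_+$ be the smallest and largest inputs of a hidden unit. Between them,

$$\Gamma(I)=\Gamma(I_-)+\Gamma'(I_-)(I-I_-)_++\int_{I_-}^{I_+}\Gamma''(u)\,(I-u)_+\,du.$$

Here $\Gamma''\ge0$ and $|I_\pm|\le\|\mathbf w\|_1$. Up to a constant, $\Gamma(\mathbf w\cdot\mathbf v)$ is therefore a signed mixture of ramps of total mass at most $3\|\mathbf w\|_1\max_{\mathbf v}|\langle h\rangle_{\mathbf v}|$.

It follows that $\log R$ is a constant plus a mixture of mass at most $3\mathcal W$. Since $R$ is normalized, the constant has modulus at most $N+6\mathcal W$. As $k\gamma>2$, for $\mathcal W\le\alpha^{k/2}$ we conclude that

$$\log R\ \text{ is a signed mixture of ramps of mass at most }\ 9\mathcal W+N\le10\,\alpha^{k/2}.\tag{12}$$

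### B. Averages over the dictionary

Call $G(A)$ *$k$-degenerate* if its conditional expectation given any set of fewer than $k$ columns is zero, the entries of $A$ being independent with law $\rho$.

**Lemma 1.** *Let $M'=\lfloor M/L\rfloor$, $q\ge2$ and $\tau=2L\sqrt{q/M'}\le\frac12$. Let $\mathcal F$ be a fixed family of at most $e^q$ functions that are $k$-degenerate and satisfy $|G|\le G_*$. For every $B>0$,*

$$\mathbb E\max_{G\in\mathcal F}|U(G)|\le6B\tau^k+(2L)^k\,\mathbb E\big[G_*\mathbf 1_{G_*>B}\big].$$

*Proof.* Take $L$ disjoint groups of $M'$ columns, with empirical distributions $\hat\nu_1,\dots,\hat\nu_L$, and let $V(G)=\int G\,d\hat\nu_1\cdots d\hat\nu_L$. Averaging $V(G)$ over permutations of the dictionary columns gives $U(G)$. By convexity, it suffices to prove the bound for $V$.

Let $\nu=\rho^{\otimes N}$. Expand $V=\sum_{I\subseteq\{1,\dots,L\}}V_I$, where $V_I$ integrates column $j$ against $\hat\nu_j-\nu$ if $j\in I$, and against $\nu$ otherwise. Degeneracy gives $V_I(G)=0$ for $|I|<k$. With $G'=G\mathbf 1_{G_*\le B}$ and $G''=G-G'$,

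$$V(G)=\sum_{|I|\ge k}V_I(G')+\Big[V(G'')-\sum_{|I|<k}V_I(G'')\Big].\tag{13}$$

Let $\varphi$ be a random function of one column, independent of group $j$. Symmetrization and Khintchine's inequality give

$$\Big\|\int\varphi\,d(\hat\nu_j-\nu)\Big\|_q\le2\sqrt{q/M'}\;\|\varphi(\zeta)\|_q,$$

where $\zeta\sim\nu$ is independent of $\varphi$. Applying this once for each $j\in I$ yields $\|V_I(G')\|_q\le B(2\sqrt{q/M'})^{|I|}$.

The first sum in (13) therefore has $L^q$ norm at most $B\sum_{j\ge k}\tau^j\le2B\tau^k$. Its expected maximum modulus over $e^q$ functions is at most $2eB\tau^k$.

In the bracket, bound $|G''|$ by $G_*\mathbf 1_{G_*>B}$ and each $|\hat\nu_j-\nu|$ by $\hat\nu_j+\nu$. The resulting bound does not depend on $G$. Its mean is at most $\mathbb E[G_*\mathbf 1_{G_*>B}]$ times $1+\sum_{j<k}(2L)^j\le(2L)^k$. ∎

### C. A perturbed pixel rule

Set $(d_0,d_1)=(-1,1)$ for the threshold rule and $(d_0,d_1)=(1,0)$ for the logistic rule. Define

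$$\phi(x)=d_0\log\pi(0|x)+d_1\log\pi(1|x).$$

For a row $\mathbf a\in\{-1,0,1\}^L$ with law $\rho^{\otimes L}$, write $x=\sum_ja_j$.

**Lemma 2.** *There is a function $\kappa(\mathbf a)$ with the following properties, the constants being independent of $L$.*

1. *$|\kappa|\le C$, and $\kappa=0$ when $|x|>k$.*
2. *The conditional expectation of $\kappa$ given fewer than $k$ coordinates is zero.*
3. *$\mathbb E[\kappa(\mathbf a)\phi(x)]\le-c$.*

*Proof.* We first check that $\phi$ agrees with no polynomial of degree less than $k$ on $\{-k,\dots,k\}$. For the threshold rule, $\phi$ is constant on $k+1$ of these points but not on all of them. For the logistic rule, agreement would give $\phi^{(k)}$ at least $k+1$ real zeros, by Rolle's theorem. But $\phi^{(k)}$ is a polynomial of degree exactly $k$ in $\sigma(b_0+b_1x)$, so it has at most $k$ real zeros.

Hence the $k$-th forward difference of $\phi$ at $-j$ is nonzero for some $0\le j\le k$. This difference is the integral of $\phi(x)$ against the signed measure

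$$(\delta_0-\delta_{-1})^{\otimes j}\otimes(\delta_1-\delta_0)^{\otimes(k-j)}\otimes\delta_0^{\otimes(L-k)}.$$

Average this measure over permutations of the coordinates. Let $\kappa$ be its density with respect to $\rho^{\otimes L}$, with the sign chosen to give property 3. Any set of fewer than $k$ coordinates misses one of the $k$ factors of total mass zero, which gives property 2.

The density depends only on the numbers $n_\pm$ of entries equal to $\pm1$. It vanishes unless $n=n_++n_-\le k$. Each such class has signed mass at most $2^k$ in modulus. Since $p=\ell/L\le\frac12$, its probability is at least

$$\binom Ln\Big(\frac p2\Big)^n(1-p)^L\ge\Big(\frac\ell{2k}\Big)^n4^{-\ell}.$$

This gives property 1. ∎

For small $\epsilon>0$, define

$$\tilde\pi(v|\mathbf a)=\pi(v|x)+\epsilon\,\kappa(\mathbf a)\,d_v.$$

These numbers are positive by property 1. For a matrix $A$ with rows $\mathbf a_i$, write

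$$\prod_i\tilde\pi(v_i|\mathbf a_i)=\omega(A)\,Q_A[\mathbf v],\qquad \omega(A)=\prod_i\big[1+\epsilon(d_0+d_1)\kappa(\mathbf a_i)\big],$$

so that $Q_A$ is a product probability distribution. For any function $r$ of the visible layer, let

$$G_r(A)=\sum_{\mathbf v}r(\mathbf v)\big(\omega(A)Q_A[\mathbf v]-P_A[\mathbf v]\big).$$

*Every $G_r$ is $k$-degenerate.* Indeed, conditioning on fewer than $k$ columns leaves the rows independent. In each row, $\tilde\pi$ and $\pi$ have the same conditional expectation by property 2.

We now choose $\epsilon$. Fix an integer $n\ge2$ with $(n-1)/4>k\gamma/2+\gamma$.

- For the threshold rule, $\epsilon$ is a small constant. In this case $\omega=1$.
- For the logistic rule, $\epsilon=c_0\sqrt{\log N/N}$. Since $\kappa$ is bounded and centered, Hoeffding's lemma gives $\mathbb E\,\omega^n\le\exp(Cn^2\epsilon^2N)$.

Taking $c_0$ small enough, we have in both cases

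$$\mathbb E\,\omega^n\le N^{\gamma/2},\qquad \mathbb E\,\omega^2\le N^{\gamma/2}.\tag{14}$$

### D. Gain in entropy

Let $J(A)=\omega(A)H(Q_A)-H(P_A)$. The factors of $\omega$ are independent with mean one. Hence $\mathbb EJ=N[\eta(\epsilon)-\eta(0)]$, where

$$\eta(\epsilon)=-\mathbb E\sum_{v=0,1}\tilde\pi(v|\mathbf a)\log\frac{\tilde\pi(v|\mathbf a)}{\tilde\pi(0|\mathbf a)+\tilde\pi(1|\mathbf a)}.$$

Differentiation gives $\eta'(0)=-\mathbb E[\kappa\phi]\ge c$. By property 1, $\eta''$ is bounded near zero, uniformly in $L$. Thus $\mathbb EJ\ge c\epsilon N$ for small $\epsilon$.

The statistic $U(J)$ is an average, over permutations of the columns, of means of $M'$ independent copies of $J$. Since $|J|\le N(\omega+1)$, (14) gives

$$\operatorname{Var}U(J)\le\mathbb EJ^2/M'\le N^{1-\gamma/2+o(1)}.$$

By Chebyshev's inequality, with probability tending to one,

$$U(J)\ge c\,\epsilon N.\tag{15}$$

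### E. Proof of Theorem 2

Round the parameters of each ramp toward zero, to multiples of $N^{-a}$, where $a=k\gamma+2$. This leaves $e^{O(N\log N)}$ ramps. It changes $U(G_r)$ by at most $(N+1)N^{-a}(U(\omega)+1)$, a quantity whose mean is at most $\alpha^{-k/2}$.

Apply Lemma 1 to the rounded ramps, with

$$q=N\log^2N,\qquad B=N^{1/4},\qquad G_*=2(\omega+1).$$

Then $\tau=\alpha^{-1/2}N^{o(1)}$. By (14) and the choice of $n$,

$$\mathbb E[G_*\mathbf 1_{G_*>B}]\le B^{1-n}\,\mathbb EG_*^n\le\alpha^{-k/2}.$$

We obtain $\mathbb E\sup_r|U(G_r)|\le N^{1/4+o(1)}\alpha^{-k/2}$, the supremum being over all ramps. By Markov's inequality and (12), with probability tending to one,

$$|U(G_{\log R})|\le N^{1/3}\quad\text{simultaneously for all RBM with }\mathcal W\le\alpha^{k/2}.\tag{16}$$

The entropy of the mixture satisfies $H(P)\le U(H(P_A))+L\log M$. Therefore

$$D(P\|R)\ge U\big(D(P_A\|R)\big)-L\log M.$$

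By the definitions of $J$ and $G_r$,

$$D(P_A\|R)=\omega(A)\,D(Q_A\|R)+J(A)+G_{\log R}(A).$$

The first term on the right is nonnegative. Combining (15) and (16),

$$D(P\|R)\ge c\,\epsilon N-N^{1/3}-L\log M.$$

Since $L\log M=N^{o(1)}$, the two choices of $\epsilon$ give the two bounds of Theorem 2. ∎

## III. Construction of a generating RBM

### A. Reading the features from the visible layer

For independent $a_1,\dots,a_L$ with law $\rho$, define the magnetization

$$m=\mathbb E[a_1f(a_1+\dots+a_L)].$$

It is positive because $f$ is nondecreasing and $f(1)>f(0)$.

Partition the features into groups $B_1,\dots,B_n$ of at most $N/\log^2N$ elements each, with $n=\alpha N^{o(1)}$. Set

$$y_\mu=\sum_i\xi_{i\mu}v_i,\qquad y_{ij}=\sum_{\mu\in B_j}\xi_{i\mu}y_\mu,\qquad x_{ij}(S)=\sum_{\mu\in B_j\cap S}\xi_{i\mu}.$$

Let $\hat h_\mu=\mathbf 1(y_\mu\ge mN/2)$ and $\hat S=\{\mu:\hat h_\mu=1\}$. Call $\mathbf v$ *legible* if

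$$|\hat S|=L\quad\text{and}\quad\Big|\frac{y_{ij}}{mN}-x_{ij}(\hat S)\Big|\le\frac1{3L}\ \text{ for all }i,j.$$

**Lemma 3.** *With probability tending to one over the dictionary, the following holds. If $S$ is uniform and $\mathbf v\sim P_S$, then $\mathbf v$ is legible and $\hat S=S$, except with probability at most $e^{-c\log^2N}$.*

*Proof.* Fix $S$, and average over both the dictionary and $\mathbf v$. Each $y_\mu$ is a sum of $N$ independent bounded terms. Their mean is $m$ if $\mu\in S$, and zero otherwise. By Hoeffding's inequality, except with probability $e^{-cN}$,

$$\Big|\frac{y_\mu}{mN}-\mathbf 1_{\mu\in S}\Big|\le\frac1{6L^2}\quad\text{for all }\mu.$$

Then $\hat S=S$, and the features in $S$ contribute an error of at most $1/(6L)$ to $y_{ij}/(mN)$.

The other features contribute

$$\sum_{\mu\in B_j\setminus S}\ \sum_{i'}\xi_{i\mu}\xi_{i'\mu}v_{i'}$$

to $y_{ij}$. The terms with $i'=i$ sum to at most $|B_j|=o(N)$. Given $\mathbf v$ and row $i$, the remaining terms are independent, centered and bounded by one, and there are at most $N^2/\log^2N$ of them. Their sum exceeds $mN/(7L)$ in modulus with probability at most $2e^{-c\log^2N}$.

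A union bound over $i,j$, followed by averaging over $S$ and Markov's inequality over the dictionary, completes the proof. ∎

### B. Elementary functions

Call a function of $\mathbf v$ *elementary* if its modulus is at most $N$ and it depends only on two linear forms $\mathbf a\cdot\mathbf v$ and $\mathbf a'\cdot\mathbf v$, where $\mathbf a,\mathbf a'$ are integer vectors of $\ell_1$ norm at most $NM$.

**Lemma 4.** *Every elementary function equals, up to an additive constant and a uniform error $O(e^{-N})$, the function (5) of a Bernoulli RBM with $K,\mathcal W=O(N^5M^4)$.*

*Proof.* A Bernoulli unit contributes $\operatorname{sp}(\mathbf w\cdot\mathbf v-\theta)$ to (5), where $\operatorname{sp}(y)=\log(1+e^y)$. It contributes at most $\|\mathbf w\|_1$ to the size.

Let $\mathbf u=\mathbf a+(2NM+1)\mathbf a'$. The integer $y=\mathbf u\cdot\mathbf v$ determines both linear forms, and $\|\mathbf u\|_1\le b:=4N^2M^2$. Write the given function as $\varphi(y)$, extended by zero to the other integers. Put

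$$c_j=5N+\varphi(j+1)-2\varphi(j)+\varphi(j-1)\in[N,9N].$$

For integers $|y|\le b$,

$$\sum_{|j|\le b}\operatorname{sp}\big(c_j(y-j)\big)=\log2+\sum_{|j|\le b}c_j(y-j)_++O(e^{-N}).$$

Comparing second differences shows that the last sum equals $\varphi(y)+\frac52Ny^2$, plus an affine function of $y$ with slope $O(Nb)$.

Affine terms are cancelled by the visible fields. To cancel $\frac52Ny^2$, it remains to add the pair terms $Jv_iv_{i'}$ with $J=-5Nu_iu_{i'}$. Each nonzero pair term takes one hidden unit and, if $J<0$, a visible field, because

$$\operatorname{sp}\big(|J|(2v_i+2v_{i'}-3)\big)=|J|\,v_iv_{i'}+O(e^{-|J|}),$$

$$\operatorname{sp}\big(|J|(2v_i-2v_{i'}-1)\big)=|J|\,v_i-|J|\,v_iv_{i'}+O(e^{-|J|}).$$

These errors sum to $O(N^2e^{-5N})$. We have used $O(b)$ hidden units, and the moduli of all weights and fields sum to $O(Nb^2)$. ∎

### C. The energy function

Let $[y]$ be the integer in $[-L,L]$ nearest to $y/(mN)$, with ties broken downward. Define the penalty

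$$\Pi(\mathbf v)=\Big(\sum_\mu\hat h_\mu-L\Big)^2+\sum_{i,j}\bigg\{\mathbf 1\Big(\Big|\frac{y_{ij}}{mN}-[y_{ij}]\Big|>\frac1{3L}\Big)+\Big([y_{ij}]-\sum_{\mu\in B_j}\xi_{i\mu}\hat h_\mu\Big)^2\bigg\}.$$

It vanishes on legible configurations and is at least one elsewhere. Expanding the squares expresses it as a sum of $O(NM^2)$ elementary functions.

Next define

$$F_0(\mathbf v)=\sum_i\ \sum_{\substack{I\subseteq\{1,\dots,n\}\\|I|\le L}}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\log\pi\Big(v_i\,\Big|\,\Big[\sum_{j\in I'}y_{ij}\Big]\Big).$$

This is a sum of at most $Y=N(2n+1)^L=N^{1+o(1)}\alpha^L$ elementary functions, each bounded by a constant.

Suppose $\mathbf v$ is legible. The errors of at most $L$ groups add up to at most $\frac13$, so

$$\Big[\sum_{j\in I'}y_{ij}\Big]=\sum_{j\in I'}x_{ij}(\hat S).$$

The alternating sum over $I'$ then vanishes whenever $I$ contains a group that misses $\hat S$. At most $L$ groups meet $\hat S$, and inclusion–exclusion over these groups gives

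$$F_0(\mathbf v)=\log P_{\hat S}[\mathbf v]\qquad\text{for legible }\mathbf v.\tag{17}$$

Choose an integer $Y'=O(Y)$ with $Y'\ge\max|F_0|+N$, and set $F=F_0-Y'\Pi$. Then $F$ satisfies (17) on legible configurations and is at most $-N$ elsewhere.

Counting repetitions, $F$ is a sum of $O(NM^2Y)$ elementary functions. By Lemma 4 it is realized, up to a constant and a uniform error $o(1)$, by a Bernoulli RBM with

$$K,\mathcal W\le N^{7+o(1)}M^6\alpha^L\le M^{15}\alpha^L.$$

The uniform error changes the divergence by $o(1)$, so we may work with $F$ itself.

### D. Proof of Theorem 3

By (17),

$$Z=\sum_{\mathbf v}e^{F(\mathbf v)}\le\sum_{|S|=L}\sum_{\mathbf v}P_S[\mathbf v]+2^Ne^{-N}\le\binom ML+1.$$

Draw $S$ uniformly and $\mathbf v\sim P_S$. Both $|F|$ and $|\log P_S|$ are polynomially bounded in $N$. Lemma 3 therefore gives $\langle F\rangle_P=-H(\mathbf v|S)+o(1)$.

Lemma 3 and Fano's inequality also give $H(S|\mathbf v)=o(1)$, so that

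$$H(P)=H(\mathbf v|S)+\log\binom ML-o(1).$$

Hence $D(P\|R)=\log Z-\langle F\rangle_P-H(P)=o(1)$. This proves (a).

For (b), replace $F_0$ by

$$F_1(\mathbf v)=b_0\sum_iv_i+b_1\sum_{i,\mu}\xi_{i\mu}v_i\hat h_\mu.$$

This is a sum of $O(NM)$ bounded elementary functions. The same construction, with $Y'=O(NM)$, gives $K,\mathcal W=O(N^7M^7)$, which is at most $M^{15}$.

On legible configurations $F_1=\log P_{\hat S}[\mathbf v]+\Phi(\hat S)$, with $\Phi$ as in (3). The preceding calculation now yields

$$D(P\|R)\le\max_S\Phi(S)-\min_S\Phi(S)+o(1).$$

Each $\Phi(S)$ is a sum of $N$ independent bounded terms, with a mean that does not depend on $S$. Hoeffding's inequality and a union bound over at most $M^L$ sets show that the right side is $O(\sqrt{N\log N})$, with probability tending to one. ∎
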